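# Nesterov acceleration in minimizing free energies with finitely many particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated discrete-time methods over probability measures either exclude entropy or handle it through proximal steps. We prove that an explicit particle iteration suffices. Let the free energy be the sum of the entropy and a smooth geodesically convex functional. We mollify the entropy at scale $\varepsilon$ and run Nesterov's method on $N$ particles, with momentum coefficients set by a Poisson clock. The particle energy has smoothness constant $\Lambda\approx\varepsilon^{-2}\log N$ and negative curvature of order $\varepsilon^{-2}$. Nevertheless, after one small random perturbation of an arbitrary initial state, the true free energy converges at the rate $\Lambda/n^2$, or $e^{-n\sqrt{m/(2\Lambda)}}$ under $m$-convexity. The remaining discretization error is uniform in $n$. It vanishes as $\varepsilon\to0$ when $N=\varepsilon^{-p}$ with $p>d$, and the exponent $d$ is optimal. The proof shows that Nesterov's step expands phase-space volume at a rate that dominates the failure of convexity. We also treat the porous medium energy.

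## 1 Introduction

Bayesian inference and mean-field models of interacting particles both lead to the minimization of a free energy,

$$
m_F=\min_{\rho\in\mathcal P_2(\mathbb R^d)}F[\rho],\qquad F=\mathcal G+\mathrm{Ent},\qquad \mathrm{Ent}[\rho]=\int\rho\log\rho. \tag{1.1}
$$

Here $\mathcal G$ is smooth and geodesically convex. When $\mathcal G[\rho]=\int V\,d\rho$, the gap $F[\rho]-m_F$ is the Kullback–Leibler (KL) divergence to the density proportional to $e^{-V}$.

For a convex $\Lambda$-smooth function $f$ on Euclidean space, Nesterov's iteration

$$
y^k=x^{k-1}+\beta_k(x^{k-1}-x^{k-2}),\qquad x^k=y^k-s\nabla f(y^k) \tag{1.2}
$$

has error $O(\Lambda/k^2)$. If $f$ is $m$-strongly convex, it has error $O(e^{-k\sqrt{m/\Lambda}})$.

Tang, Li and Gangbo [17] carried these rates to functionals on $\mathcal P_2$ whose Hilbert-space lift is smooth and convex. That class excludes entropy. In fact, by Jensen's inequality, its members can be minimized over Dirac masses alone [18]. Yet the experiments in [17] apply Nesterov's method to particles with a mollified entropy or porous medium energy, and they show clear acceleration. This raises the question addressed here:

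> *Does an explicit Nesterov iteration on finitely many particles minimize a free energy at the accelerated rate?*

Acceleration for (1.1) is known in continuous time [5, 14]. In discrete time, Ushiyama et al. [18] and Nylöf et al. [15] obtain the Euclidean rates given exact proximal steps for the entropy. These steps are tractable for Gaussian, product and radial families [15]. On all of $\mathcal P_2$, each step is a variational problem over convex functions.

Explicit particle methods with mollified energies are known as blob methods [4, 6], or as variational inference with Gaussian mixtures [10]. Their analysis, including the recent works [7, 20], concerns first-order dynamics. We know of no accelerated rate for them. Two obstacles stand in the way.

- **Loss of convexity.** Mollification creates negative curvature almost as large as the smoothness constant. It also creates critical points far from the minimum.
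- **Long times.** The iteration must run for about $1/\varepsilon$ steps. A Lipschitz comparison with the mean-field dynamics, as in [17], then requires exponentially many particles.

### 1.1 Main Contributions

1. **Accelerated rates with entropy.** Theorem 3.1 gives both accelerated rates for (1.1), with polynomially many particles and uniformly in time. The algorithm solves no proximal or transport problem, and it adds no noise to the particles after time zero.
2. **A fully discrete method of second-order accuracy.** With occasional perturbed restarts, linear convergence continues down to an error of order $\varepsilon^2$, up to logarithms (Theorem 3.2). Each iteration takes $N^2\operatorname{polylog}N$ operations (Proposition 3.3).
3. **Sharpness and porous media.** The particle threshold is optimal, and the speed-up over gradient descent with any stable constant step is quadratic. We also prove acceleration for the porous medium energy tested in [17].

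Our setting differs from the experiments of [17] in two ways. The momentum coefficients are random, and we make no claim about deterministic ones. The entropy is regularized as $\mathrm{Ent}[\gamma*\rho]$, as in [6, 10], and not as $\int\log(\gamma*\rho)\,d\rho$.

Section 2 collects background. Section 3 states and proves the main results, and Section 4 treats examples.

## 2 Background

### 2.1 Accelerated Gradient Descent on a Random Clock

Fix an objective $E$, a step size $s>0$ and a friction $a(t)\ge0$. Let $t_0=0$, and let $t_1<t_2<\cdots$ be the jump times of a Poisson process of rate one. Consider

$$
\begin{aligned}
&\dot x=v,\qquad \dot v=-a(t)v &&\text{between jumps},\\
&(x,v)\mapsto\big(x-s\nabla E(x),\ v-s\nabla E(x)\big)&&\text{at jumps}.
\end{aligned}\tag{2.1}
$$

This process is simulated exactly by

$$
y^k=x^{k-1}+\alpha_kv^{k-1},\qquad x^k=y^k-s\nabla E(y^k),\qquad v^k=\beta_kv^{k-1}-s\nabla E(y^k), \tag{2.2}
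$$

where $\beta_k=\exp(-\int_{t_{k-1}}^{t_k}a)$ and $\alpha_k=\int_{t_{k-1}}^{t_k}\exp(-\int_{t_{k-1}}^{t}a)\,dt$. Reaching time $n$ takes $n$ gradient evaluations on average. Setting $\alpha_k=\beta_k$ in (2.2) recovers (1.2).

The random clock is due to Even et al. [8]. Wang and Wibisono [19] observed that it requires convexity only in the direction of the minimizer.

### 2.2 Basics of Optimal Transport

**Proposition 2.1** (Brenier [2], McCann [13]). *Let $p,\rho^\star\in\mathcal P_2(\mathbb R^d)$ be densities, with $p$ positive and continuous. The optimal map from $p$ to $\rho^\star$ is $T=\nabla\psi$ for a convex $\psi:\mathbb R^d\to\mathbb R$. Let $\nabla T$ be the density of the absolutely continuous part of the positive semidefinite measure $D^2\psi$. Then $p=\rho^\star(T)\det\nabla T$ almost everywhere. The functionals $\mathrm{Ent}$ and $\int\rho^2$ are geodesically convex.*

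### 2.3 Hilbert Space Lifting and the Particle Energy

The lift of $\mathcal G$ is $\widetilde{\mathcal G}(X)=\mathcal G[\mathrm{law}(X)]$, defined on square-integrable random vectors over an atomless probability space. Its gradient at $X$, when it exists, is a function of $X$ [9].

**Assumption.** Throughout, the following conditions hold.

- **(A1)** $\widetilde{\mathcal G}$ is $m$-convex for some $m\ge0$ and has an $L$-Lipschitz gradient.
- **(A2)** $\mathcal G[\rho]\ge c_0\int|y|\,d\rho-C_0$ with $c_0>0$, and $F$ has a minimizer $\rho^\star\in\mathcal P_2$.

The hypotheses of [17] imply (A1).

Let $0<\varepsilon\le1/2$, $N\ge3$ and $N\varepsilon^d\ge1$. Set

$$
\ell=\log N,\qquad \eta=(N\varepsilon^d)^{-1/(d+1)}.
$$

Note that $e^{-\ell}\le\varepsilon$. Constants $c,C>0$ depend only on $d$, on $\mathcal G$, and on a bound $R_0$ for the initial state.

On $(\mathbb R^d)^N$, norms, gradients and Hessians refer to the inner product $\langle x,x'\rangle=\frac1N\sum_i x_i\cdot x_i'$. Let $\gamma_\lambda$ be the centered Gaussian density with covariance $\lambda\varepsilon^2I$, and let $\gamma=\gamma_1$. Define

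$$
\rho_x=\frac1N\sum_i\delta_{x_i},\qquad p_x=\gamma*\rho_x,\qquad G(x)=\mathcal G[\rho_x],\qquad H(x)=\mathrm{Ent}[p_x],\qquad E=G+H.
$$

The function $G$ is convex and $L$-smooth. Progress is measured by

$$
\mathcal E(x)=E(x)-m_F+(Ld+1)\varepsilon^2,\qquad D(x)=\tfrac12W_2^2(p_x,\rho^\star).
$$

Let $\iota$ be a uniform index and $Z$ an independent standard Gaussian vector. With $T$ the optimal map from $p_x$ to $\rho^\star$, put

$$
X=x_\iota,\qquad Y=X+\varepsilon Z,\qquad U=T(Y),\qquad \xi_i(x)=\mathbb E[Y-U\mid\iota=i].
$$

Tile $\mathbb R^d$ by cubes of side $\varepsilon$, and let $N_i$ be the number of particles in the cube containing $x_i$.

**Lemma 2.2.** *For all $x,u\in(\mathbb R^d)^N$:*

*(a) $0\le mD\le F[p_x]-m_F\le\mathcal E-\varepsilon^2$, and $\frac1N\sum|x_i|\le C(1+\mathcal E)$.*

*(b) $\frac1N\sum 1/N_i\le C\eta(1+\mathcal E)$.*

*(c) $D(x+u)\le D(x)+\langle\xi(x),u\rangle+\frac12\|u\|^2$, and $\|\xi\|^2\le2D$.*

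*(d) $\langle\nabla G,\xi\rangle\ge G-\mathcal G[\rho^\star]+mD-md\varepsilon^2/2$.*

*Proof.* (a) The bound on $mD$ follows from the $m$-geodesic convexity of $F$. Since $\nabla\widetilde{\mathcal G}(X)$ is independent of $Z$, smoothness gives $\mathcal G[p_x]\le G+Ld\varepsilon^2/2$. The moment bound follows from (A2) and $\mathrm{Ent}[p]\ge-\frac{c_0}2\int|y|p-C$.

(b) The sum $\sum1/N_i$ counts the occupied cubes. For $R\ge1$, there are at most $C(R/\varepsilon)^d+R^{-1}\sum|x_i|$ of them. Take $R=1/\eta$.

(c) Use the coupling $(Y+u_\iota,U)$ for the first inequality and Jensen's inequality for the second.

(d) By (A1),

$$
\langle\nabla G,\xi\rangle=\mathbb E[\nabla\widetilde{\mathcal G}(X)\cdot(X-U)]\ge G-\mathcal G[\rho^\star]+\tfrac m2\mathbb E|X-U|^2.
$$

Monotonicity of $T$ and the symmetry $Z\mapsto-Z$ give $\mathbb E[Z\cdot U]\ge0$. Hence $2D\le\mathbb E|X-U|^2+d\varepsilon^2$. ∎

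## 3 Main Results

### 3.1 Algorithms

We apply (2.1) to $E=G+H$, whose gradient is

$$
(\nabla E(x))_i=\nabla_{W_2}\mathcal G[\rho_x](x_i)+\mathbb E\,\nabla\log p_x(x_i+\varepsilon Z).
$$

The output is the density $p_x$. The parameters are

$$
\Lambda=L+\varepsilon^{-2}\log(4N),\qquad s=\frac1{2\Lambda},\qquad q=\sqrt{ms}.
$$

Fix any $\bar x$ with $\|\bar x\|\le R_0$. Let $\zeta,\zeta'$ be independent standard Gaussian vectors in $\mathbb R^{Nd}$.

| Method | Friction $a(t)$ | Initialization |
|---|---|---|
| Nesterov-c | $4/(t+13)$ | $x^0=\bar x+s\zeta,\quad v^0=s\zeta'$ |
| Nesterov-sc | $2q$ | $x^0=\bar x+s\zeta,\quad v^0=s\zeta'$ |

When $m>0$ we also use a **restarted method**, which begins at $\bar x$ and proceeds in epochs. Each epoch resets $t=0$ and $v=0$. It runs (2.1) with the Nesterov-c friction for an independent time, uniform on $[0,16/q]$. It then adds $\varepsilon\zeta$ to $x$, with a fresh $\zeta$.

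### 3.2 Convergence Analysis

**Theorem 3.1** (Accelerated rates). *The following bounds hold for every $n\ge1$.*

**(i)** *Nesterov-c satisfies*

$$
\mathbb E\,F[p_{x(n)}]-m_F\le\big(6W_2^2(p_{\bar x},\rho^\star)+1\big)\frac{\Lambda}{n^2}+C\ell^5(\varepsilon^2+\eta).
$$

**(ii)** *If $m>0$ and $q\le1/7$, which holds for small $\varepsilon$, Nesterov-sc satisfies*

$$
\mathbb E\,F[p_{x(n)}]-m_F\le C\ell\,e^{-n\sqrt{m/(2\Lambda)}}+C\ell^3(\varepsilon+\eta).
$$

**Theorem 3.2** (Restarted method). *Let $m>0$, $\varepsilon\le c$ and $\eta\le c\ell^{-5}$. Each epoch takes $8\sqrt{2\Lambda/m}$ gradient evaluations on average. After $j$ epochs,*

$$
\mathbb E\,F[p_x]-m_F\le C\ell\,e^{-cj/\ell^5}+C\ell^5(\varepsilon^2+\eta).
$$

**Proposition 3.3** (Implementation). *Both theorems remain true when the Gaussian integrals in $H$ are replaced by a suitable fixed quadrature rule with $C\ell^{2d}$ nodes. An iteration then takes one evaluation of $\nabla G$ and $CN^2\ell^{2d}$ elementary operations.*

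The proofs revolve around the rescaled Fisher information

$$
J(x)=\varepsilon^2\,\mathbb E|b(Y)|^2,\qquad b=\nabla\log p_x,
$$

which measures clustering of the particles at scale $\varepsilon$. We show that $E$ is convex in the direction of $\rho^\star$ up to an error of order $\ell J$. We also show that each jump in (2.1) increases the logarithm of phase-space volume by about $J/\ell$ per particle. The energy confines the particles, so the volume cannot keep growing, and $J$ is small on average.

This mechanism relies on the gradient step in the position variable. The heavy-ball map has a Jacobian determinant that does not depend on $E$.

#### 3.2.1 Geometry of the Particle Energy

**Proposition 3.4.** *With $\mathcal R=C\big(\ell J+\varepsilon^2(1+\mathcal E)\big)$, the following hold.*

- **(P1)** *$\nabla E$ is $\Lambda$-Lipschitz.*
- **(P2)** *$\langle\nabla E,\xi\rangle\ge\mathcal E+mD-\mathcal R$ everywhere.*
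- **(P3)** *$\frac1N\log\det(I-s\nabla^2E)\ge s\varepsilon^{-2}\big(\frac12J-C\varepsilon^2-C\eta(1+\mathcal E)\big)$ almost everywhere.*

*Proof of (P1) and (P3).* Write $p=p_x$. Along $x+tu$, the second derivative of $H$ is $\int\ddot p\log p+\int\dot p^2/p$. Thus $\nabla^2H=B+P$, where $B$ is block diagonal and

$$
B_i=\mathbb E\,\nabla b(x_i+\varepsilon Z),\qquad \langle u,Pu\rangle=\varepsilon^{-2}\,\mathbb E\big|\mathbb E[Z\cdot u_\iota\mid Y]\big|^2. \tag{3.1}
$$

In particular, $0\preceq P\preceq\varepsilon^{-2}I$. Put $r_{ij}=(x_j-x_i)/\varepsilon$ and

$$
\varphi_i(z)=\log\sum_j\exp\big(r_{ij}\cdot z-|r_{ij}|^2/2\big).
$$

This function is convex and nonnegative, and $\mathbb Ee^{\varphi_i(Z)}=N$. Moreover,

$$
H=\frac1N\sum_i\mathbb E\varphi_i(Z)-\log(N\varepsilon^d)-\frac d2\log(2\pi e),\qquad \varepsilon^2B_i=\mathbb E\nabla^2\varphi_i(Z)-I. \tag{3.2}
$$

Let $\theta$ be a unit vector and $Z_\theta=\theta\cdot Z$. Gaussian integration by parts and the Gibbs variational inequality give

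$$
0\le\mathbb E\,\partial_\theta^2\varphi_i(Z)\le\mathbb E[\varphi_i(Z)Z_\theta^2]\le\log N+\mathbb E[Z_\theta^2\log Z_\theta^2]\le\log(3N).
$$

Hence $-I\preceq\varepsilon^2\nabla^2H\preceq\log(3N)I$, which proves (P1).

Integration by parts gives $\frac1N\operatorname{tr}B=-J/\varepsilon^2$. Since $B_i=\varepsilon^{-1}\mathbb E[b(x_i+\varepsilon Z)Z^\top]$, Bessel's inequality gives $\frac1N\|B\|_F^2\le J/\varepsilon^4$.

The conditional probability of $\iota=i$ given $Y=x_i+\varepsilon z$ is $e^{-\varphi_i(z)}$. Also $\varphi_i(z)\ge\log N_i-\sqrt d|z|-d/2$. By Lemma 2.2(b),

$$
\frac{\varepsilon^2}N\operatorname{tr}P=\frac1N\sum_i\mathbb E\big[e^{-\varphi_i(Z)}|Z|^2\big]\le C\eta(1+\mathcal E).
$$

The operator $P'=P+\nabla^2G$ exists almost everywhere and satisfies $0\preceq P'\preceq\Lambda I$. Therefore $\|P'\|_F^2\le\Lambda\operatorname{tr}P'$. Using $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$, we obtain

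$$
\log\det(I-s\nabla^2E)\ge-s\operatorname{tr}B-2s^2\|B\|_F^2-2s(\operatorname{tr}P+NdL). \tag{3.3}
$$

Since $s\le\varepsilon^2/4$, (P3) follows. ∎

For (P2), we write the force as the divergence of a positive stress tensor and test it against the optimal map. Serre [16] uses this pairing for a different purpose. Positivity removes any need for regularity of $T$.

**Lemma 3.5.** *Fix $x$. Let $\Sigma$ be a continuous field of positive semidefinite matrices with $\Sigma/p_x$ bounded. Suppose that for all $f\in C_c^\infty(\mathbb R^d;\mathbb R^d)$,*

$$
-\frac1N\sum_i(\nabla H)_i\cdot(\gamma*f)(x_i)=\int\Sigma:\nabla f. \tag{3.4}
$$

*Then $\langle\nabla H,\xi\rangle\ge\int\Sigma:(\nabla T-I)$.*

*Proof.* By mollification, (3.4) extends to compactly supported fields of bounded variation. Take $f=\chi_R(T-\mathrm{id})$, with cutoffs $0\le\chi_R\uparrow1$ and $|\nabla\chi_R|\le C/R$. The left side tends to $\langle\nabla H,\xi\rangle$. On the right, the singular part of $D^2\psi$ contributes a nonnegative amount. The term containing $\nabla\chi_R$ tends to zero, because $T-\mathrm{id}\in L^1(p_x)$. ∎

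*Proof of (P2).* **Step 1: the stress.** Let $Z'$ be an independent copy of $Z$. Put $Z_t=tZ+\sqrt{1-t^2}Z'$ and $Y_t=X+\varepsilon Z_t$. For smooth scalar functions $g,f$ with bounded gradients, expansion in Hermite polynomials gives

$$
\operatorname{Cov}(g(Z),f(Z))=\int_0^1\mathbb E[\nabla g(Z_t)\cdot\nabla f(Z)]\,dt,
$$

$$
\mathbb E\Big|\int_0^1\mathbb E[\nabla g(Z_t)\mid Z]\,dt\Big|^2=\sum_{k\ge1}\frac{\mathbb Eg_k(Z)^2}{k}\le\mathbb Eg(Z)^2.
$$

Here $g_k$ is the Hermite component of degree $k$. Define

$$
S(y)=\int_0^1\mathbb E\big[I+\varepsilon^2\nabla b(Y_t)\mid Y=y\big]\,dt.
$$

We have $I+\varepsilon^2\nabla b(y)=\operatorname{Cov}(Z\mid Y=y)$. So, for fixed $x$, the field $S$ is continuous, bounded and positive semidefinite.

Apply the two Hermite formulas componentwise, conditionally on $\iota$. The first gives

$$
-\frac1N\sum_i(\nabla H)_i\cdot(\gamma*f)(x_i)=-\mathbb E[b(Y)\cdot f(Y)]+\mathbb E[(S(Y)-I):\nabla f(Y)]=\mathbb E[S(Y):\nabla f(Y)].
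$$

Thus (3.4) holds with $\Sigma=pS$. The second formula, followed by Jensen's inequality, gives

$$
\mathbb E\|S(Y)-I\|_F^2\le J. \tag{3.5}
$$

**Step 2: pointwise bounds.** Suppose first that $S\succeq I/2$. Then

$$
S:\nabla T\ge d+\log\det S+\log\det\nabla T,\qquad \log\det S\ge\operatorname{tr}(S-I)-\|S-I\|_F^2.
$$

Together these give $S:(\nabla T-I)\ge\log\det\nabla T-\|S-I\|_F^2$.

Let $\Omega$ be the event that $S(Y)\succeq I/2$ fails. On $\Omega$ we have $\|S-I\|_F>1/2$, so

$$
S:(\nabla T-I)\ge-\operatorname{tr}S\ge-6d\|S-I\|_F^2.
$$

By (3.5), $\mathbb P(\Omega)\le4J$. Proposition 2.1 gives $\log\det\nabla T(Y)=\log p(Y)-\log\rho^\star(U)$. Lemma 3.5 now yields

$$
\langle\nabla H,\xi\rangle\ge H-\mathrm{Ent}[\rho^\star]-6dJ-\mathbb E\big[\mathbf 1_\Omega(\log p(Y)-\log\rho^\star(U))\big]. \tag{3.6}
$$

**Step 3: the exceptional event.** We have $\log p\le d\ell$. Splitting at $|U|=e^{t/(d+2)}$ and using the second moment of $\rho^\star$ gives

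$$
\mathbb P\big(\rho^\star(U)<e^{-t}\big)\le Ce^{-2t/(d+2)}.
$$

Hence $\mathbb E\big(-\log\rho^\star(U)-(d+2)\ell\big)_+\le C\varepsilon^2$. The last expectation in (3.6) is therefore at most $C\ell J+C\varepsilon^2$. Adding Lemma 2.2(d) proves (P2). ∎

#### 3.2.2 Acceleration up to the Convexity Defect

The Lyapunov functions of [3, 5] contain the time derivative of $W_2^2$. We cannot control that derivative across a jump. We replace it by a finite difference taken at $x-v$, a point that the jumps leave fixed. Set

$$
K=\|v\|^2,\qquad h=\mathcal E+\frac K{2s},\qquad M=D(x)-D(x-v)+\frac K2,\qquad \mathcal L=A_1h+\frac{A_2M+A_3D}{s}.
$$

With $\tau=t+13$, the weights are

$$
(A_1,A_2,A_3)=
\begin{cases}
(\tau^2,\ 2\tau,\ 6)&\text{for Nesterov-c},\\
e^{qt}\,(1,\ q,\ q^2)&\text{for Nesterov-sc with }q\le1/7.
\end{cases}
$$

**Proposition 3.6.** *Assume (P1), and (P2) with any nonnegative $\mathcal R$. For a square-integrable initial state independent of the clock, $\mathbb Eh(t)$ is nonincreasing, and*

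$$
A_1(n)\,\mathbb E\max\{\mathcal E(n),h(n)/3\}\le\mathbb E\mathcal L(0)+\int_0^n(A_2+A_3)\,\mathbb E\mathcal R\,dt. \tag{3.7}
$$

*Proof.* Let $g=\nabla E(x)$ and $w=x-v$, and let $\mathcal A$ be the generator of (2.1). By (P1), $E(x-sg)\le E(x)-\frac34s\|g\|^2$. The terms $\langle g,v\rangle$ from the flow and from the jump cancel, so

$$
\mathcal Ah\le-\frac asK-\frac s4\|g\|^2.
$$

Lemma 2.2(c), applied at $x$ and at $w$, gives

$$
\langle\xi(x),v\rangle\le M\le\langle\xi(w),v\rangle+K. \tag{3.8}
$$

Along a smooth curve, $D$ is locally Lipschitz. The same lemma shows that its derivative, where it exists, is the pairing of $\xi$ with the velocity. Between jumps $\dot w=(1+a)v$. Thus, at almost every time, $\dot D\le M$ and

$$
\dot M\le M-(1+a)(M-K)-aK=-aM+K.
$$

A jump fixes $w$ and changes $D$ by at most $-s\langle\xi,g\rangle+\frac12s^2\|g\|^2$. It changes $K/2$ by at most $K/2+s^2\|g\|^2$. Hence

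$$
\mathcal AD\le M-s\langle\xi,g\rangle+\tfrac12s^2\|g\|^2,\qquad
\mathcal AM\le-aM+\tfrac32K-s\langle\xi,g\rangle+\tfrac32s^2\|g\|^2.
$$

Both sets of weights satisfy

$$
\begin{gathered}
A_2'-aA_2+A_3=0,\qquad A_1'+3A_2=2aA_1,\qquad 6A_2+2A_3\le A_1,\\
A_1'\le A_2+A_3,\qquad A_3'\le ms(A_2+A_3).
\end{gathered}
$$

After inserting (P2), these five relations dispose of the terms in $M$, $K$, $\|g\|^2$, $\mathcal E$ and $D$, respectively. What remains is

$$
(\partial_t+\mathcal A)\mathcal L\le(A_2+A_3)\mathcal R.
$$

Dynkin's formula applies, because the state grows at most geometrically in the number of jumps and all the functions have quadratic growth.

It remains to show that $\mathcal L\ge A_1\max\{\mathcal E,h/3\}$. By (3.8), $M\ge-\sqrt{2DK}$. For Nesterov-c this gives $\mathcal L/A_1\ge\mathcal E+K/(6s)$, which suffices. For Nesterov-sc it gives

$$
\mathcal L/A_1\ge\mathcal E+\frac{(\sqrt K-q\sqrt{2D})^2}{2s}.
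$$

We conclude using $K\le2(\sqrt K-q\sqrt{2D})^2+4q^2D$ and $q^2D\le s\mathcal E$. ∎

#### 3.2.3 Phase-Space Volume

We now follow the entropy of the joint law of all the particles. Banerjee, Balasubramanian and Ghosal [1] used this device for the first-order dynamics of Stein variational gradient descent.

**Proposition 3.7.** *Assume (P1) and the initialization in the table. Then*

$$
\frac1N\int_0^n\mathbb E\log\det\big(I-s\nabla^2E(x(t))\big)\,dt\le C\big(\log(1/s)+\mathbb Eh(0)\big)+d\int_0^na\,dt.
$$

*Proof.* Condition on the clock, and let $\mathsf S_t$ be the differential entropy of $(x(t),v(t))\in\mathbb R^{2Nd}$. The flow between jumps is linear, with determinant $\exp(-Nd\int a)$. Since $s\Lambda=1/2$, the jump is a bi-Lipschitz bijection, with Jacobian determinant $\det(I-s\nabla^2E)$. The law therefore stays absolutely continuous, and

$$
\mathsf S_n=\mathsf S_0-Nd\int_0^na\,dt+\sum_{0<t_k\le n}\mathbb E\big[\log\det(I-s\nabla^2E(y^k))\mid\text{clock}\big].
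$$

By the compensation formula for the Poisson process, the expectation of the sum is $\int_0^n\mathbb E\log\det(I-s\nabla^2E(x(t)))\,dt$.

Initially, $\mathsf S_0=Nd\log(2\pi es^2)$. To bound $\mathsf S_n$, compare the law with the density proportional to $\exp(-\sum_i(|x_i|+|v_i|))$. Lemma 2.2(a) gives

$$
\mathbb E\mathsf S_n\le CN+\mathbb E\sum_i(|x_i(n)|+|v_i(n)|)\le CN(1+\mathbb Eh(n))\le CN(1+\mathbb Eh(0)).\qquad∎
$$

*Proof of Theorem 3.1.* Since $H\le d\ell$, we have $\mathbb E\mathcal E(t)\le\mathbb Eh(0)\le C\ell$. Also $\varepsilon^2/s\le C\ell$ and $\log(1/s)\le C\ell$. Combining (P3) with Proposition 3.7 gives

$$
\int_0^n\mathbb EJ\,dt\le Cn(\varepsilon^2+\ell\eta)+C\ell\Big(\ell+\int_0^na\,dt\Big).
$$

Consequently,

$$
\int_0^n\mathbb E\mathcal R\,dt\le C\ell^2\Big(n(\varepsilon^2+\eta)+\ell+\int_0^na\,dt\Big). \tag{3.9}
$$

By Lemma 2.2(c) and (3.8), $\mathbb ED(0)\le D(\bar x)+ds^2/2$ and $\mathbb EM(0)\le Cs$.

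(i) Here $\mathbb E\mathcal L(0)\le6D(\bar x)/s+C\ell$. Moreover, $\int_0^na\le4\log(1+n)\le8\ell+8\varepsilon^2n$. By (3.7) and (3.9),

$$
\mathbb E\mathcal E(n)\le\frac{6\Lambda W_2^2(p_{\bar x},\rho^\star)}{n^2}+\frac{C\ell^3}n+C\ell^2(\varepsilon^2+\eta).
$$

The middle term is at most $\Lambda/n^2+C\ell^6/\Lambda$, and $\Lambda\ge\ell/\varepsilon^2$.

(ii) Here $\mathbb E\mathcal L(0)\le C\ell$. For $n\le\ell/q$, (3.7) and (3.9) give

$$
\mathbb Eh(n)\le C\ell e^{-qn}+C\ell^3(\varepsilon^2+\eta+q).
$$

We have $q\le C\varepsilon$. At $n=\ell/q$ the first term is at most $C\ell\varepsilon$, and monotonicity of $\mathbb Eh$ covers all later times.

In both cases, Lemma 2.2(a) converts the bound into one for $F[p_{x(n)}]-m_F$. ∎

#### 3.2.4 Convergence of the Restarted Method

In the restarted method, the perturbations control $J$ by lowering the energy of clustered states. Perturbations serve a related purpose in [12], where they are used to escape saddle points.

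**Lemma 3.8.** *For every $x$,*

$$
\mathbb E\,\mathcal E(x+\varepsilon\zeta)\le\mathcal E(x)-c\ell^{-4}J(x)+C\varepsilon^2+C\eta(1+\mathcal E(x)).
$$

*Proof.* The perturbation increases $G$ by at most $Ld\varepsilon^2/2$ in expectation. Put $p=p_x$ and $p'=\gamma*p=\mathbb Ep_{x+\varepsilon\zeta}$. Bounding KL by the $\chi^2$ divergence and using the independence of the $\zeta_i$, we get

$$
\mathbb EH(x+\varepsilon\zeta)-\mathrm{Ent}[p']=\mathbb E\,\mathrm{KL}(p_{x+\varepsilon\zeta}\|p')\le\frac C{N^2\varepsilon^d}\sum_i\int\frac{\gamma_{3/2}(y-x_i)}{p'(y)}\,dy\le\frac CN\sum_i\frac1{N_i}.
$$

The last step uses $p'(x_i+\varepsilon z)\ge cN_i(N\varepsilon^d)^{-1}e^{-(|z|+\sqrt d)^2/4}$.

Let $\Delta=\mathrm{Ent}[p]-\mathrm{Ent}[p']$. By Lemma 2.2(b), it remains to prove

$$
J\le C\ell^4(\Delta+e^{-2\ell}). \tag{3.10}
$$

Both $J$ and $\Delta$ are scale invariant, so take $\varepsilon=1$. Let $u=\sqrt p$, with unitary Fourier transform $\hat u$. Then $J=4\int|\omega|^2|\hat u|^2$. Since KL dominates the squared Hellinger distance,

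$$
\Delta=\mathbb E\,\mathrm{KL}(p(\cdot-Z)\|p')\ge\mathbb E\|u(\cdot-Z)-\sqrt{p'}\|_2^2\ge\|u\|_2^2-\|\gamma*u\|_2^2=\int(1-e^{-|\omega|^2})|\hat u|^2.
$$

Next we bound the high frequencies. For complex $w$,

$$
p(y+we_1)/p(y)=\mathbb E[e^{-wZ_1-w^2/2}\mid Y=y].
$$

Let $r(y)=\log\mathbb E[e^{1+|Z_1|}\mid Y=y]\ge1$. If $|w|\le1/(2r(y))$, Jensen's inequality places this ratio within $e^{1/2}-1<1$ of $1$. Cauchy's estimate for its square root gives $|\partial_1^ju|\le2\,j!\,(2r)^ju$.

Since $\mathbb Ee^{r(Y)}\le C$, we have $\mathbb Er(Y)^{2j}\le C(2j)!$. The same argument applies in each coordinate. Hence $\int|\omega|^{2j}|\hat u|^2\le(C_1j^2)^{2j}$ for all $j\ge1$. For every $R>0$, it follows that

$$
J/4\le(1+R^2)\Delta+R^2(C_1j^2/R)^{2j}.
$$

Taking $j=\lceil\ell\rceil$ and $R=eC_1j^2$ proves (3.10). ∎

*Proof of Theorem 3.2.* For small $\varepsilon$ we have $q\le1/7$. Condition on the start of an epoch, and let $\mathcal E_0$ be the value of $\mathcal E$ there. Then

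$$
\mathcal L(0)\le(169+6/q^2)\mathcal E_0\le10\mathcal E_0/q^2.
$$

Let $x'$ be the state just before the perturbation, and put $n=8/q$. The duration of the epoch is uniform on $[0,2n]$, so (3.7) gives

$$
\mathbb Eh(n)\le\tfrac12\mathcal E_0+\frac9n\int_0^n\mathbb E\mathcal R\,dt\le\tfrac12\mathcal E_0+18\,\mathbb E\mathcal R(x').
$$

Monotonicity of $\mathbb Eh$ now yields two bounds:

$$
\mathbb E\mathcal E(x')\le\mathcal E_0,\qquad \mathbb E\mathcal E(x')\le\tfrac34\mathcal E_0+9\,\mathbb E\mathcal R(x').
$$

Average them with weights $1-\lambda$ and $\lambda=c'\ell^{-5}$, and apply Lemma 3.8. For small $c'$, the total coefficient of $\mathbb EJ(x')$ is nonpositive. The expected value of $\mathcal E$ after the epoch is thus at most

$$
(1-\lambda/4+C\lambda\varepsilon^2+C\eta)\mathcal E_0+C(\varepsilon^2+\eta)\le(1-\lambda/8)\mathcal E_0+C(\varepsilon^2+\eta).
$$

Iterate, starting from $\mathcal E(\bar x)\le C\ell$. ∎

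#### 3.2.5 Quadrature

*Proof of Proposition 3.3.* Fix $A>0$. We construct a rule that computes the Gaussian mean of $\varphi_i$, and of its first two derivatives in $(r_{ij})_{j\ne i}$, with error at most $N^{-A}$ uniformly in $x$.

The weight $w_j=\exp(r_{ij}\cdot z-|r_{ij}|^2/2-\varphi_i(z))$ is at most $\min\{1,e^{(|z|^2-|z-r_{ij}|^2)/2}\}$. Hence $w_j|z-r_{ij}|^2\le|z|^2+2$, and all the integrands are bounded by $C(\ell+|z|^2)$. We may therefore restrict to the box $[-R,R]^d$, with $R=C_A\sqrt\ell$.

For $z$ in this box, perturb $z$ and each $r_{ij}$ with $j\ne i$ by complex vectors of length at most $c/R$. The terms of the sum defining $\varphi_i$ behave as follows.

- The term $j=i$ equals $1$.
- If $|r_{ij}|\le8\sqrt dR$, the exponent changes by at most $1/2$, so the term keeps a positive real part.
- Every other term has modulus at most $1/(2N)$.

The sum has real part at least $1/2$, so $\varphi_i$ is holomorphic and $O(\ell)$ on this neighborhood. By Cauchy's estimates, each integrand times the Gaussian density is holomorphic and $O(\ell^2)$ within distance $c/R$ of the box.

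Divide the box into $C\ell^d$ cubes whose side is a small multiple of $1/R$. On each cube, use the tensor Gauss–Legendre rule with $k$ nodes per axis. This rule has positive weights and integrates the Taylor polynomial of degree $k$ exactly. The remainder is at most $C\ell^22^{-k}$, so $k=\lceil C_A\ell\rceil$ suffices.

Define $\widehat H$ by using this rule in (3.2). Its gradient takes $CN^2\ell^{2d}$ operations. Since $1/\varepsilon\le N$, a large enough fixed $A$ gives

$$
|\widehat H-H|+\max_i|(\nabla\widehat H-\nabla H)_i|+\|\nabla^2\widehat H-\nabla^2H\|_{\mathrm{op}}\le\varepsilon^2.
$$

Now replace $H$ by $\widehat H$ in $E$ and $\mathcal E$. The bound $F[p_x]-m_F\le\mathcal E$ and (P1) persist, because of the slack in $\mathcal E$ and $\Lambda$. The error in (P2) is at most $\varepsilon^2(1+\frac1N\sum|\xi_i|)\le C\varepsilon^2(1+\mathcal E)$. The error in (P3) is $O(s)$, and the error in Lemma 3.8 is $O(\varepsilon^2)$. Each is absorbed in the existing constants, so both proofs apply unchanged. ∎

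## 4 Examples

**Example 1: Bayesian sampling.** Let $V$ be convex and $L$-smooth, with $e^{-V}$ integrable. Then $\mathcal G[\rho]=\int V\,d\rho$ satisfies (A1) and (A2), with $\rho^\star\propto e^{-V}$. Take $N=\lceil\varepsilon^{-3d-2}\rceil$, so that $\eta\le\varepsilon^2$.

With a suitable $\varepsilon$, Nesterov-c returns an explicit Gaussian mixture satisfying $\mathbb E\,\mathrm{KL}(p_x\|\rho^\star)\le\delta$ in $\delta^{-1}\operatorname{polylog}(1/\delta)$ iterations. If $V$ is strongly convex, the restarted method takes $\delta^{-1/2}\operatorname{polylog}(1/\delta)$ iterations.

**Example 2: A Gaussian target and sharpness.** Let $V(y)=|y|^2/2$.

*The number of particles.* By (3.2) and $\varphi_i\ge0$, every configuration satisfies $F[p_x]\ge-\log(N\varepsilon^d)-C$. No choice of particles succeeds when $N\varepsilon^d\to0$.

*The initial perturbation.* The configuration $x=0$ is critical, and its gap is of order $\log(1/\varepsilon)$. Without a perturbation, the iteration never leaves it. By (3.1), the Hessian there has the eigenvalue $1-\varepsilon^{-2}$.

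*Gradient descent.* Suppose that $\varepsilon$ and $\ell\eta$ are small, and let $x$ be a local minimizer of $E$. Since $\varepsilon b(Y)=-\mathbb E[Z\mid Y]$, we have $J\le d$. Then (P2) gives $\mathcal E\le C\ell$, and $\operatorname{tr}\nabla^2E\ge0$ forces $J\le C(\varepsilon^2+\ell\eta)$.

Fix a unit vector $\theta$. Test (3.1) on the $d$ complex unit vectors $u_j=e^{\mathrm i\theta\cdot x_j/\varepsilon}e_k$, for $k=1,\dots,d$, and sum. Jensen's inequality gives

$$
d\varepsilon^2\lambda_{\max}(\nabla^2E)\ge\big|\mathbb E[Ze^{-\mathrm i\theta\cdot Z}]\big|^2-J=e^{-1}-J\ge\tfrac13.
$$

Gradient descent with a constant step $s>6d\varepsilon^2$ is therefore linearly unstable at every local minimizer.

Since $H$ is translation invariant, each descent step multiplies the mean $\mu$ of the particles by $1-s$. Also $\mathrm{KL}(p_x\|\rho^\star)\ge|\mu|^2/2$. Starting from $|\mu|=1$ with $s\le6d\varepsilon^2$, gradient descent needs at least $c\varepsilon^{-2}$ steps to reach KL error $1/4$. For $N=\lceil\varepsilon^{-p}\rceil$ with $p>d$ and small $\varepsilon$, Theorem 3.1 reaches that error in $\varepsilon^{-1}\operatorname{polylog}(1/\varepsilon)$ steps.

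**Example 3: Porous media.** Now let $F=\mathcal G+\int\rho^2$, still under (A1) and (A2). Redefine

$$
H(x)=\int p_x^2=\frac1{N^2}\sum_{i,j}\gamma_2(x_i-x_j),\qquad J=\varepsilon^2\|\nabla p_x\|_2^2,\qquad \Lambda=L+2\varepsilon^{-d-2},
$$

and keep $s=1/(2\Lambda)$. For $d=2$ and $\mathcal G[\rho]=\frac12\int|y|^2d\rho$, the energy $E$ is that of [17, Example 4], with bandwidth $\sqrt2\varepsilon$.

**Theorem 4.1.** *If $\|\bar x\|+H(\bar x)\le R_0$, then Nesterov-c satisfies, for all $n\ge1$,*

$$
\mathbb E\,F[p_{x(n)}]-m_F\le\frac{C\Lambda}{n^2}+C\Big(\frac{\log(Nn)}{n\varepsilon^d}+\frac1{N\varepsilon^d}+\varepsilon^2\Big)^{1/4}.
$$

For $d\le2$, any fixed accuracy is thus reached in $O(\sqrt\Lambda\log N)$ iterations, once $\varepsilon$ is small and $N\varepsilon^d$ is large. For $d\ge3$ the bound gives $O(\varepsilon^2\Lambda\log N)$ iterations, which is only a partial acceleration.

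*Proof.* Lemma 2.2, Lemma 3.5 and Propositions 3.6 and 3.7 hold with the same proofs. The initial perturbation gives $\mathbb EH(x^0)\le H(\bar x)+\gamma_2(0)/N$. Hence $\mathbb Eh(0)\le C$, and $\mathbb EH(x(t))\le C$ for all $t$.

**Step 1: volume.** Write $p=p_x$. Now $\nabla^2H=B+P$, with $B_i=2\mathbb E\nabla^2p(x_i+\varepsilon Z)$ and $\langle u,Pu\rangle=2\int\dot p^2$. Since $0\le p\le\varepsilon^{-d}/2$, both operators have norm at most $\varepsilon^{-d-2}$. This gives (P1). As in Section 3.2.1,

$$
\frac{\operatorname{tr}B}N=-\frac{2J}{\varepsilon^2},\qquad \frac{\|B\|_F^2}N\le\frac4{\varepsilon^2}\int|\nabla p|^2p\le\frac{2J}{\varepsilon^{d+4}},\qquad \frac{\operatorname{tr}P}N=\frac{2\|\nabla\gamma\|_2^2}N\le\frac C{N\varepsilon^{d+2}}.
$$

Inequality (3.3) and Proposition 3.7 give

$$
\frac1n\int_0^n\mathbb EJ\,dt\le C\Big(\frac{\log(Nn)}{n\varepsilon^d}+\frac1{N\varepsilon^d}+\varepsilon^2\Big). \tag{4.1}
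$$

**Step 2: the stress.** Put $x_{ij}=x_i-x_j$. Symmetrizing in $i$ and $j$ shows that (3.4) holds for the Irving–Kirkwood stress [11],

$$
\Sigma(y)=\frac1{N^2}\sum_{i,j}\gamma_2(x_{ij})\frac{x_{ij}x_{ij}^\top}{2\varepsilon^2}\int_0^1\gamma(y-x_j-tx_{ij})\,dt.
$$

It is positive semidefinite, $\Sigma/p$ is bounded for fixed $x$, and $\int\operatorname{tr}\Sigma=dH-2J\le dH$.

Let $\theta=\min\{1,\lambda_{\min}(\Sigma)/p^2\}$. Then

$$
\Sigma:\nabla T\ge\theta p^2\operatorname{tr}\nabla T\ge\theta p^2\Big(d+1-\frac1{\det\nabla T}\Big).
$$

By Proposition 2.1, $\int p^2/\det\nabla T=\int(\rho^\star)^2$. Also $(1-\theta)p^2\le\|\Sigma-p^2I\|_F$. Lemma 3.5 yields

$$
\langle\nabla H,\xi\rangle\ge H-\int(\rho^\star)^2-(d+1)\|\Sigma-p^2I\|_{L^1}. \tag{4.2}
$$

**Step 3: isotropy.** We claim that $\|\Sigma-p^2I\|_{L^1}\le CH^{3/4}J^{1/4}$. Both sides scale alike, so take $\varepsilon=1$.

The field $\Sigma-p^2I$ is a bilinear convolution of $\rho_x$ with a kernel on $\mathbb R^{2d}$ of integral zero. This kernel is $-(\gamma\otimes\gamma)I$ plus an average over $t$ of a quadratic polynomial times the density of

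$$
\big(Z+\sqrt2(1-t)Z',\ Z-\sqrt2\,tZ'\big).
$$

In each coordinate, the covariance of this pair has determinant $2$ and trace at most $4$. Its eigenvalues are therefore at least $2-\sqrt2>5/9$. Dividing Fourier transforms, we can write the kernel as $k*(\gamma_{5/9}\otimes\gamma_{5/9})$, where $k$ has integral zero and finite first absolute moment.

With $f_\lambda=\gamma_\lambda*\rho_x$ and $f=f_{5/9}$, this reads

$$
(\Sigma-p^2I)(y)=\iint k(u,u')\big[f(y+u)f(y+u')-f(y)^2\big]\,du\,du'.
$$

Its $L^1$ norm is at most $C\|f\|_2\|\nabla f\|_2$.

For $\lambda\in[1/18,1]$, the quantity $\|f_\lambda\|_2^2$ is comparable to $\sum_Q\rho_x(Q)^2$, the sum running over the cubes of the tiling. Hence $\|f\|_2^2\le CH$ and $\|\nabla f_{1/9}\|_2^2\le C\|f_{1/18}\|_2^2\le CH$. Finally,

$$
\|\nabla f\|_2^2=\int\nabla f_1\cdot\nabla f_{1/9}\le CJ^{1/2}H^{1/2},
$$

which proves the claim.

By (4.2) and Lemma 2.2(d), (P2) holds with $\mathcal R=C(H^{3/4}J^{1/4}+\varepsilon^2)$. Since $\mathbb E\mathcal L(0)\le C\Lambda$, the theorem follows from (3.7), Hölder's inequality and (4.1). ∎
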